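# Minimal penalties for information criteria on the random parameter spaces of a fixed regularization grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized estimators are usually computed on a grid of regularization constants, and each constant determines a norm ball whose radius depends on the data. Zhang and Nguyen (2024) asked whether the PanIC information criteria, which are consistent for deterministic balls, remain consistent for these random ones. We answer the question for a fixed finite grid of positive constants, i.i.d. data, and unique population solutions. Consider regression with a convex Lipschitz loss, an unpenalized intercept, and covariates with $p\ge2$ moments, and give the $k$th model the penalty $k\rho_n$, where $\rho_n\to0$. For Ridge regression, consistency in all such problems holds if and only if $n^{1/2}\rho_n\to\infty$. For the Elastic-net, it holds if and only if $\liminf n^{(p-1)/(2p)}\rho_n>0$. For the Lasso, no sequence $\rho_n$ suffices. For general Lipschitz losses whose population radius is $\nu$-Hölder at the grid points, the minimal order is $n^{-\nu/(2+2\nu)}$, and no selection rule can uniformly resolve risk gaps of this order. When $n^{1/2}\rho_n\to\infty$, failure requires a grid point in a countable set that depends on the distribution, and a corrected criterion is consistent on every grid.

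**Keywords**: Information criteria; model selection; random parameter spaces; minimal penalties; regularization; lower bounds

## 1 Introduction

Selecting a model from data requires a balance between fit and complexity. Since Akaike (1974) and Schwarz (1978), a standard way to strike this balance has been to add a penalty to the minimized empirical risk of each candidate. The resulting information criterion (IC) is consistent when the penalty vanishes, yet dominates the gain in fit that an unnecessarily large model obtains by chance.

For generic losses, Sin and White (1996) and the PanIC framework of Nguyen (2024) show that penalty increments of larger order than $n^{-1/2}$ are enough. Westerhout et al. (2024) weaken the assumptions on the loss and the data. Lighter penalties have since been justified for finite mixtures (Nguyen and Nguyen, 2025) and factor models (Nguyen and Hirose, 2026). Zhang and Nguyen (2024) apply PanIC to Lasso, Ridge, and Elastic-net regression, by taking norm balls as the candidate models. In all of these results, the parameter spaces are deterministic.

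In practice, one fixes regularization constants rather than radii, which makes the balls random. Zhang and Nguyen (2024, Sec. 4) pose consistency in this setting as an open problem. We show that the answer depends on the regularizer, and that the order $n^{-1/2}$ can be far too small. For a fixed grid of positive constants at which the population solutions are unique, our results are these:

1. We find the minimal penalty for regression with a convex Lipschitz loss and an unpenalized intercept (Theorem 1). With two covariate moments, the threshold is $n^{-1/2}$ for Ridge and $n^{-1/4}$ for the Elastic-net. For the Lasso, every prescribed vanishing rate fails, even with two covariates and bounded data.
2. For general, possibly non-convex, Lipschitz losses, we find the minimal penalty in terms of the Hölder exponent of the population radius (Theorem 2).
3. We give a corrected criterion that is consistent under the original penalty conditions. Without knowing the Hölder exponent, it resolves the smallest risk gaps that any rule can resolve uniformly, up to an arbitrarily slowly growing factor (Theorem 3).

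Our target is the smallest limiting ball of minimal risk. This differs from the recovery of a set of active variables, studied by Fan and Tang (2013) and Lee et al. (2014). It also differs from the asymptotic effect of tuning on an estimator, studied by Dæhlen et al. (2026).

Several ingredients are known. Intervals on which a regularized solution does not move are the subject of exact regularization (Friedlander and Tseng, 2007). Slow rates for median regression under a flat error distribution appear in Knight (1998), whose decomposition of the absolute loss we use. Our upper bounds start from growth arguments in perturbation analysis (Bonnans and Shapiro, 2000) and from the subgradient argument for the stability of regularized estimators without an intercept (Steinwart and Christmann, 2008, Ch. 5). To our knowledge, the thresholds above, the constructions that attain them, and the corrected criterion are new.

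Section 2 states the results, Section 3 constructs the examples, and Section 4 concludes. Proofs are in the Appendix.

## 2 Method

Section 2.1 formulates the selection problem. Sections 2.2 and 2.3 treat regression and general losses, respectively. Section 2.4 gives the corrected criterion.

### 2.1 PanIC with Random Parameter Spaces

Let $Z,Z_1,Z_2,\dots$ be i.i.d. For $\vartheta\in\mathbb T\subset\mathbb R^q$, write
$$R_n(\vartheta)=\frac1n\sum_{i=1}^n\ell(Z_i;\vartheta),\qquad r(\vartheta)=\mathbb E\,\ell(Z;\vartheta).$$
Throughout, we impose the conditions of Zhang and Nguyen (2024):

- **A1**: $\ell(z;\vartheta)$ is measurable in $z$ and continuous in $\vartheta$.
- **A2**: $\mathbb T$ is compact, and $\mathbb E\,\ell(Z;\tau)^2<\infty$ for some $\tau\in\mathbb T$.
- **A3**: $|\ell(z;\vartheta)-\ell(z;\vartheta')|\le\mathcal G(z)\|\vartheta-\vartheta'\|$, where $\mathbb E\,\mathcal G(Z)^2<\infty$.

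Fix a continuous regularizer $g\ge0$ and a grid $\lambda_1>\dots>\lambda_m>0$, with $m\ge2$. Let $\hat\vartheta_k$ be any measurable minimizer of $R_n+\lambda_kg$ on $\mathbb T$. The random radii and parameter spaces are
$$C_{k,n}=g(\hat\vartheta_k),\qquad \mathbb T_{k,n}=\{\vartheta\in\mathbb T:g(\vartheta)\le C_{k,n}\}.$$
Since $\hat\vartheta_k$ minimizes $R_n$ on $\mathbb T_{k,n}$, the PanIC estimator with penalty $P_{k,n}\ge0$ is
$$\hat K_n=\min\operatorname*{arg\,min}_{k\in[m]}\{R_n(\hat\vartheta_k)+P_{k,n}\}.\tag{1}$$
Unless stated otherwise, $P_{k,n}=k\rho_n$ for a deterministic sequence $0<\rho_n\to0$. The PanIC penalty conditions B1 and B2 then amount to $\sqrt n\rho_n\to\infty$.

For $\lambda\in\mathbb R$, let $c(\lambda)$ be the least value of $g$ among the minimizers of $r+\lambda g$ on $\mathbb T$. We call $c$ the population radius. The optimal index is
$$k^*=\min\operatorname*{arg\,min}_{k\in[m]}r_k^*,\qquad r_k^*=\min\{r(\vartheta):\vartheta\in\mathbb T,\ g(\vartheta)\le c(\lambda_k)\},$$
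and consistency means that $\mathbb P(\hat K_n=k^*)\to1$.

For $k<l$, the optimality of $\hat\vartheta_l$ and of $\hat\vartheta_k$ gives
$$\lambda_l(C_{l,n}-C_{k,n})\le R_n(\hat\vartheta_k)-R_n(\hat\vartheta_l)\le\lambda_k(C_{l,n}-C_{k,n}).\tag{2}$$
The same inequalities hold with $c(\lambda_k)$ and $r_k^*$ in place of $C_{k,n}$ and $R_n(\hat\vartheta_k)$. Hence the radii are non-decreasing in $k$, and $k^*=\min\{k:c(\lambda_k)=c(\lambda_m)\}$. Two further consequences of (2) will be used repeatedly.

- **S1**: Suppose that $C_{k,n}\to c(\lambda_k)$ in probability for every $k$. If $k^*=m$, or if $C_{k,n}-c(\lambda_m)=o_{\mathbb P}(\rho_n)$ for all $k\ge k^*$, then (1) is consistent.
- **S2**: Suppose that $k^*=1$ and that, for some $l$, $(C_{l,n}-C_{1,n})/\rho_n\to\infty$ in probability along a subsequence. Then $\mathbb P(\hat K_n=k^*)\to0$ along it, for every, possibly random, penalty with $P_{l,n}=O_{\mathbb P}(\rho_n)$.

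Indeed, in S1, the empirical risk of a model $k<k^*$ exceeds that of $k^*$ by an amount bounded away from zero in probability, while a model $l>k^*$ gains only $o_{\mathbb P}(\rho_n)$. In S2, the gain of model $l$ over model 1 dominates its penalty.

We will also use the following conditions, for every $k\in[m]$:

- **D1**: $r+\lambda_kg$ has a unique minimizer $\vartheta_k$ on $\mathbb T$.
- **D2**: $|c(\lambda)-c(\lambda_k)|\le L|\lambda-\lambda_k|^\nu$ for all $\lambda$ and some $L<\infty$.

Here $\nu>0$, and we put
$$\gamma=\frac{\nu}{2+2\nu}\in(0,1/2).$$
As $c$ is bounded, D2 only restricts its behavior near the grid points.

**Lemma 1.** *For each $k$, the following hold.*

*(a) If $c$ is continuous at $\lambda_k$, or if D1 holds, then $C_{k,n}\to c(\lambda_k)$ in probability. Under D1, also $\hat\vartheta_k\to\vartheta_k$ in probability.*

*(b) If $c$ is constant near $\lambda_k$, then $C_{k,n}-c(\lambda_k)=O_{\mathbb P}(n^{-1/2})$.*

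*(c) Under D1 and D2, $C_{k,n}-c(\lambda_k)=o_{\mathbb P}(n^{-\gamma})$.*

### 2.2 Regression Problems

Now let $Z=(X,Y)$ and $\vartheta=(\beta_0,\beta)$, with
$$\ell(z;\vartheta)=\phi(y,\beta_0+\beta^\top x),\qquad g(\vartheta)=\alpha\|\beta\|_1+(1-\alpha)\|\beta\|_2^2.$$
The cases $\alpha=0$, $0<\alpha<1$, and $\alpha=1$ are Ridge, Elastic-net, and Lasso regression. The intercept is not penalized.

For $2\le p<\infty$, let $\mathcal R_p$ be the class of such problems, in any fixed dimension, for which:

- $\phi(y,\cdot)$ is convex and Lipschitz, with a constant not depending on $y$;
- $\mathbb E\|X\|^p<\infty$;
- D1 holds, and every $\vartheta_k$ is interior to $\mathbb T$.

The class allows the quantile, hinge, Huber, and logistic losses. By median regression we mean the loss $\phi(y,t)=|y-t|$.

**Theorem 1.** *Fix a grid, $\alpha\in[0,1]$, and $2\le p<\infty$.*

1. *For Ridge regression, PanIC is consistent in every problem of $\mathcal R_p$ if and only if $\sqrt n\rho_n\to\infty$.*
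2. *For Elastic-net regression, PanIC is consistent in every problem of $\mathcal R_p$ if and only if*
$$\liminf_{n\to\infty}n^{(p-1)/(2p)}\rho_n>0.$$
*If this fails, there is a median regression problem in $\mathcal R_p$, with one covariate and a bounded response, for which $\liminf\mathbb P(\hat K_n=k^*)=0$.*
3. *For Lasso regression and every $\rho_n\to0$, there is a median regression problem in $\mathcal R_p$, with two covariates and bounded data, for which $\mathbb P(\hat K_n=k^*)\to0$.*

*The negative conclusions in parts 2 and 3 hold for every, possibly random, penalty of order $O_{\mathbb P}(\rho_n)$.*

*Remark*:

i) Zhang and Nguyen (2024) use penalties of order $\sqrt{\log n/n}$. These fail on $\mathcal R_p$ for both the Elastic-net and the Lasso, for every finite $p$.

ii) The exponent in part 2 is caused by the intercept. Without an intercept, inequality (8) below gives the rate $n^{-1/2}$ for the Elastic-net coefficients.

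Curvature of the loss restores the order $n^{-1/2}$. It does not restore the modified BIC of Zhang and Nguyen (2024, Prop. 2), whose penalty is $O_{\mathbb P}(\log n/n)$.

**Proposition 1.** *Consider linear, logistic, Poisson, or Gamma regression, with log link in the last two cases. Suppose that A1–A3 hold, $\mathbb T$ is convex, and $X$ has a positive definite covariance matrix. For each of the three regularizers, PanIC is consistent if $\sqrt n\rho_n\to\infty$. However, for every grid there is such a Lasso linear regression problem, with Gaussian noise, in which every penalty of order $o_{\mathbb P}(n^{-1/2})$ gives $\limsup\mathbb P(\hat K_n=k^*)\le1/2$.*

### 2.3 Consistency for General Losses

We return to arbitrary losses and regularizers. The minimal penalty is now governed by the regularity of $c$.

**Theorem 2.** *Fix a grid and $\nu>0$. PanIC is consistent in every problem satisfying A1–A3, D1, and D2 if and only if*
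$$\liminf_{n\to\infty}n^{\gamma}\rho_n>0.$$
*The condition is already necessary for Lasso median regression with two covariates and bounded data. Moreover, there is a single such problem in which $\mathbb P(\hat K_n=k^*)\to0$ for every penalty of order $O_{\mathbb P}(n^{-\gamma'})$ with $\gamma'>\gamma$.*

In particular, a Lipschitz population radius calls for the order $n^{-1/4}$. Theorems 1 and 2 fix the grid and range over distributions. If the distribution is fixed first, most grids are harmless.

**Proposition 2.** *For each problem satisfying A1–A3, there is a countable set $\mathcal N$ such that PanIC is consistent whenever $\sqrt n\rho_n\to\infty$ and the grid avoids $\mathcal N$.*

### 2.4 A Corrected Criterion

The radii can converge slowly, but the optimal values
$$V_n(\lambda)=\min_{\mathbb T}(R_n+\lambda g)$$
always converge at rate $n^{-1/2}$ to $V(\lambda)=\min_{\mathbb T}(r+\lambda g)$. Under D1, two grid points share a population solution exactly when the concave function $V$ is affine between them. We therefore replace the empirical risk in (1) by a second difference:
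$$\Gamma_{k,n}=2V_n\Big(\frac{\lambda_k+\lambda_m}2\Big)-V_n(\lambda_k)-V_n(\lambda_m),\qquad\tilde K_n=\min\operatorname*{arg\,min}_{k\in[m]}\{\Gamma_{k,n}+k\rho_n\}.\tag{3}$$
This requires $m-1$ further regularized fits and no root-finding. Define the margin of a problem as $\mu=\min_{k<k^*}(r_k^*-r_m^*)$, with $\mu=\infty$ when $k^*=1$.

**Theorem 3.** *Fix a grid.*

*(a) Under A1–A3 and D1, $\tilde K_n$ is consistent whenever $\sqrt n\rho_n\to\infty$.*

*(b) If D2 also holds and $\mu>2\lambda_1(L+1)(m\rho_n)^{2\gamma}$, then*
$$\mathbb P(\tilde K_n\ne k^*)\le\frac{K\{\mathbb E\,\mathcal G(Z)^2\}^{1/2}}{\sqrt n\rho_n},$$
*where $K$ depends only on $\mathbb T$.*

*(c) Fix $\nu>0$. For every large $n$, there are two Lasso median regression problems satisfying A1–A3, D1, D2, and $\mu\ge\lambda_2n^{-\gamma}$, such that any estimator of $k^*$ based on $n$ observations errs with probability at least $2/5$ in one of them. The set $\mathbb T$, the constant $L$, and a bound on the data can be taken independent of $n$.*

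Since $\rho_n^{2\gamma}=n^{-\gamma}(\sqrt n\rho_n)^{2\gamma}$, parts (b) and (c) match up to a factor that may diverge arbitrarily slowly. Criterion (3) achieves this for all $\nu$ at once. Finally, with our convention that $c(\lambda)$ is the least optimal radius, D1 cannot simply be removed.

**Proposition 3.** *Fix a grid, and let $\mathbb T=[0,3]$, $g(\vartheta)=|\vartheta|$, and $\ell(z;\vartheta)=2\lambda_1|z-\vartheta|$. No sequence of estimators of $k^*$ is consistent for all distributions of $Z$ on $[1,2]$.*

## 3 Examples

This section gives the constructions behind Theorem 1, parts 2 and 3, and Theorem 2. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

### 3.1 Setup

Both examples have a coordinate $u$ that changes the radius, and a coordinate $v$ that does not. The risk is nearly flat in $v$, so sampling noise of size $n^{-1/2}$ can move $v$ a long way. We place kinks of the loss along a convex polygon, so that $v$ can advance only if $u$ does. Along the $j$th edge, the noise acting on $u$ is multiplied by $1/s_j$, and $s_j\to0$.

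Let $t_j>0$ satisfy $\sum_jt_j\le1$, and let $s_j$ decrease strictly to zero. Put $u_j=s_jt_j$, and assume that $u_{j+1}\le u_j/2$. Define
$$v_j=\sum_{i\ge j}t_i,\qquad U_j=\sum_{i\ge j}u_i\le2u_j,\qquad e_j=v_j-U_j/s_j.$$
The sum $v_i-U_i/s_j=\sum_{l\ge i}t_l(1-s_l/s_j)$ is largest at $i=j$. Consequently,
$$0<e_j\le v_{j+1},\qquad v_i\le e_j+U_i/s_j\quad\text{for all }i,j.\tag{4}$$

In the next three lemmas, $n\to\infty$ along some subsequence, and $j=j(n)\to\infty$.

**Lemma 2.** *On $[-1,1]^2$, consider random continuous functions*
$$F_n(u,v)=\xi_nu+\zeta_nv+\kappa_nu_-+W_n(u,v).\tag{5}$$
*Suppose that $\xi_n=O_{\mathbb P}(n^{-1/2})$, that $\sqrt n\zeta_n$ has a non-degenerate normal limit, and that $\kappa_n$ converges in probability to a positive constant. Suppose also that*

*(a) $W_n(U_j,\pm v_j)=o_{\mathbb P}(t_j/\sqrt n)$;*

*(b) $W_n(u,v)\ge\omega_n(|v|-e_j-u/s_j)_+$ for all $(u,v)$, where $\sqrt n\omega_n\to\infty$ in probability.*

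*Then, with probability tending to one, every minimizer of $F_n$ has $u>u_j/2$.*

### 3.2 An Elastic-net Problem

Let $0<\alpha<1$ and $\mathbb T=[-3,3]^2$. Choose $\pi_j>0$ with $\sum_{j\ge1}\pi_j\le1/2$ and $\sum_{j\ge1}\pi_js_j^{-p}<\infty$. Put $\pi_0=1-\sum_{j\ge1}\pi_j$, and define $B$ by
$$\pi_0B=\alpha\lambda_m+\sum_{j\ge1}\pi_j/s_j.$$
With $\sigma$ an independent uniform sign, consider median regression for
$$(X,Y)=\begin{cases}\sigma\,(B,1)&\text{with probability }\pi_0,\\ \sigma\,(-1/s_j,\ e_j)&\text{with probability }\pi_j,\quad j\ge1.\end{cases}$$

**Lemma 3.** *This problem belongs to $\mathcal R_p$, and $c(\lambda)=0$ for $\lambda\ge\lambda_m$, so that $k^*=1$. If $\sqrt n\pi_j\to\infty$ and $\sqrt n\,s_ju_j\to0$, then $\mathbb P(C_{m,n}\ge\alpha u_j/2)\to1$.*

### 3.3 A Lasso Problem

Let $\alpha=1$ and $\mathbb T=[-3,3]^3$. Choose $u_j>0$ with $u_1\le1/2$ and $u_{j+1}\le u_j/4$. Set $t_j=1/\{j(j+1)\}$ and $s_j=u_j/t_j$. Then $v_j=1/j$, $s_1\le1$, and $s_{j+1}\le3s_j/4$, so the setup applies.

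Let $H$ and $\tilde H$ be distribution functions that increase continuously and strictly from 0 to 1 on $[0,2]$. We choose $H$ freely, and take $\tilde H$ to satisfy $\tilde H(1/j)=u_jH(u_j)$ for all $j$. Let $T\sim H$, $\tilde T\sim\tilde H$, a uniform sign $\sigma$, and an index $J$ with $\mathbb P(J=j)=t_j$ be independent.

Use the coordinates $u=2-\beta_1-\beta_2$ and $v=\beta_1-\beta_2$. With probability $2/3$, let $(X,Y)=(0,0)$. Otherwise, choose one of the five affine functions
$$\lambda_1u,\qquad T+\sigma u,\qquad\tilde T+\sigma v,\qquad u+s_J(e_J+\sigma v),\qquad3-u,\tag{6}$$
each with overall probability $1/15$. Define $(X,Y)$ by requiring that $Y-\beta^\top X$ be 15 times the chosen function. The data are bounded, and we again use median regression.

**Lemma 4.** *For every $\lambda\ge0$, the unique population solution is $(0,c(\lambda)/2,c(\lambda)/2)$, where*
$$c(\lambda)=2-H^{-1}\big(\min\{1,(\lambda-\lambda_1)_+\}\big).$$
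*Thus the problem belongs to every $\mathcal R_p$, and $k^*=1$. If $\sqrt n\,u_j\to\infty$ and $j^2\sqrt n\,u_jH(2u_j)\to0$, then $\mathbb P(C_{1,n}\le2-u_j/2)\to1$.*

### 3.4 Discussion

In the Lasso problem, every grid point recovers the unregularized risk minimizer in the limit. If $H(u)=u/2$, the whole population path is piecewise linear with two knots, and it does not depend on the polygon. The need for the order $n^{-1/4}$ is therefore invisible in that path.

Both examples put a grid point at an end of an interval on which $c$ is constant. Proposition 2 shows that some exceptional placement is unavoidable when the distribution is fixed. Theorem 3(c) describes what remains when guarantees must hold uniformly.

## 4 Conclusion

On a fixed regularization grid with unique population solutions, the PanIC penalty conditions do not ensure consistency. They remain sufficient for the four generalized linear models of Proposition 1, and for Ridge regression with convex Lipschitz losses. For those losses, the Elastic-net requires a polynomially larger penalty, and no prescribed rate serves for the Lasso. Criterion (3) restores the original conditions.

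Two directions remain open. Our results do not cover grids or dimensions that change with the sample size. They also leave the choice of the multiplicative constant in (3) for finite samples, which we have not studied numerically.

## Appendix A: Proofs

Let $S_n=\max_{\mathbb T}(R_n-r)-\min_{\mathbb T}(R_n-r)$. We use three standard consequences of A1–A3, from van der Vaart (1998).

- **E1**: $\mathbb ES_n\le K_0\{\mathbb E\,\mathcal G(Z)^2\}^{1/2}n^{-1/2}$, where $K_0$ depends only on $\mathbb T$ (Example 19.7 and Corollary 19.35).
- **E2**: If $\vartheta_n\to\vartheta$ in probability, then $(R_n-r)(\vartheta_n)-(R_n-r)(\vartheta)=o_{\mathbb P}(n^{-1/2})$ (Lemma 19.24).
- **E3**: If $g$ is Lipschitz and $r+\lambda_kg$ exceeds its minimum by at least a positive multiple of $\|\vartheta-\vartheta_k\|^2$, then $\hat\vartheta_k-\vartheta_k=O_{\mathbb P}(n^{-1/2})$ (Theorem 5.52 and the proof of Corollary 5.53).

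Write $\mathcal E_\lambda=r+\lambda g-V(\lambda)\ge0$. Let $\vartheta'$ be a population solution at $\lambda'$ with $g(\vartheta')=c(\lambda')$. For any $\vartheta\in\mathbb T$,
$$r(\vartheta')+\lambda'g(\vartheta')\le r(\vartheta)+\lambda'g(\vartheta),\qquad r(\vartheta)+\lambda g(\vartheta)\le r(\vartheta')+\lambda g(\vartheta')+\mathcal E_\lambda(\vartheta).$$
Adding these inequalities and taking $\lambda'=\lambda\pm h$, with $h>0$, yields
$$c(\lambda+h)-\frac{\mathcal E_\lambda(\vartheta)}h\le g(\vartheta)\le c(\lambda-h)+\frac{\mathcal E_\lambda(\vartheta)}h.\tag{7}$$
In particular, $c$ is non-increasing.

### A.1 Proof of Theorem 1

#### A.1.1 Two inequalities

Let $\alpha<1$, fix $k$, and write $\vartheta_k=(\beta_0^*,\beta^*)$ and $\hat\vartheta_k-\vartheta_k=(\Delta_0,\Delta)$. By Lemma 1(a), $\hat\vartheta_k$ is interior to $\mathbb T$ with probability tending to one. We work on this event. Let $M$ be the Lipschitz constant of $\phi$, and let $\mathbb P_n$ denote averaging over the sample.

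For a convex integrand whose expectation is finite everywhere, each subgradient of the expectation is the expectation of a measurable selection of subgradients (Rockafellar and Wets, 1982). Hence there are $\psi(Z)\in\partial\phi(Y,\beta_0^*+X^\top\beta^*)$ and a subgradient $z$ of the regularizer at $\beta^*$ such that
$$\mathbb E\psi=0,\qquad\mathbb E(\psi X)+\lambda_kz=0.$$
Likewise, there are subgradients $\hat\psi_i$ and $\hat z$ at $\hat\vartheta_k$ with $\mathbb P_n\hat\psi=0$ and $\mathbb P_n(\hat\psi X)+\lambda_k\hat z=0$.

Put $\delta_i=\hat\psi_i-\psi(Z_i)$, $\zeta=\mathbb P_n\psi$, and $\xi=\mathbb P_n(\psi X)-\mathbb E(\psi X)$. Then $|\delta_i|\le2M$, both $\zeta$ and $\xi$ are $O_{\mathbb P}(n^{-1/2})$, and
$$\mathbb P_n\delta=-\zeta,\qquad\lambda_k(\hat z-z)=-\xi-\mathbb P_n(\delta X).$$
With $\Lambda=2\lambda_k(1-\alpha)$, strong convexity of the regularizer gives
$$\Lambda\|\Delta\|^2\le-\xi^\top\Delta-\mathbb P_n(\delta X^\top\Delta).$$
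Convexity of $\phi$ gives $\delta_i(\Delta_0+X_i^\top\Delta)\ge0$, so that $-\mathbb P_n(\delta X^\top\Delta)\le-\zeta\Delta_0$. We obtain
$$\Lambda\|\Delta\|^2\le\|\xi\|\|\Delta\|+|\zeta||\Delta_0|,\tag{8}$$
and, by the Cauchy–Schwarz inequality,
$$\Lambda\|\Delta\|\le\|\xi\|+\mathbb P_n(|\delta|\|X\|).\tag{9}$$

#### A.1.2 Ridge regression

Suppose that $\sqrt n\rho_n\to\infty$. By S1 and Lemma 1(a), we may assume that $k^*<m$, and we need only show that $C_{k,n}-c(\lambda_k)=O_{\mathbb P}(n^{-1/2})$ for $k\ge k^*$. The solutions $\vartheta_k$ with $k\ge k^*$ have equal values of $g$ and of $r$, so they coincide by D1.

If $\beta^*=0$, then (8) and compactness give $C_{k,n}=\|\Delta\|^2=O_{\mathbb P}(n^{-1/2})$.

Let $\beta^*\ne0$. Choose $l\ge k^*$ with $l\ne k$, let $\psi'$ be the population selection at $\lambda_l$, and put $\chi=\psi'-\psi$. Then $\mathbb E\chi=0$ and $\mathbb E(\chi X)=2(\lambda_k-\lambda_l)\beta^*\ne0$. Thus $\mathbb E\chi_+=\mathbb E\chi_->0$, and we may fix $A$ such that
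$$\mathbb E(\chi_\pm\mathbf 1_{\|X\|\le A})>2M\,\mathbb P(\|X\|>A).$$
If $\Delta_0>A\|\Delta\|$, the fitted predictor strictly exceeds the population predictor whenever $\|X_i\|\le A$. For these $i$, $\hat\psi_i\ge\max\{\psi(Z_i),\psi'(Z_i)\}$. Therefore
$$-\zeta=\mathbb P_n\delta\ge\mathbb P_n(\chi_+\mathbf 1_{\|X\|\le A})-2M\,\mathbb P_n(\|X\|>A).$$
The left side tends to zero and the right side has a positive limit, so this case has vanishing probability. The case $\Delta_0<-A\|\Delta\|$ is symmetric. Thus $|\Delta_0|\le A\|\Delta\|$ with probability tending to one, and (8) gives $\Delta=O_{\mathbb P}(n^{-1/2})$. This proves sufficiency.

For necessity, take median regression on $[-3,3]^2$, with $X=Y=0$ with probability $2/3$, and $X=Y=6\lambda_1$ otherwise. An atom at $(0,0)$ of mass above $1/2$ forces the optimal intercept to be zero, by the triangle inequality. The population slope is $\min(1,\lambda_1/\lambda)$, so D1 holds and $k^*=1$.

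Let $f_n$ be the fraction of non-zero observations. When $f_n<1/2$, the fitted slope at $\lambda_k$ is $\min(1,3f_n\lambda_1/\lambda_k)$. Hence $C_{2,n}-C_{1,n}\ge(1-3f_n)_+$ with probability tending to one, and $\sqrt n(1-3f_n)$ converges in law to $N(0,2)$. If $\sqrt n\rho_n$ is bounded along a subsequence, (2) shows that model 2 beats model 1 with probability bounded away from zero along it.

#### A.1.3 Elastic-net regression

Put $\gamma_p=(p-1)/(2p)$. We claim that, for every $A>0$,
$$\Lambda\|\Delta\|\le\|\xi\|+A|\zeta|+4M\,\mathbb P_n(\|X\|\mathbf 1_{\|X\|>A}).\tag{10}$$
If $|\Delta_0|\le A\|\Delta\|$, this follows from (8). Otherwise, $\delta_i\Delta_0\ge0$ for all $i$ with $\|X_i\|\le A$. Therefore
$$\mathbb P_n(|\delta|\mathbf 1_{\|X\|\le A})=|\mathbb P_n(\delta\mathbf 1_{\|X\|\le A})|\le|\zeta|+2M\,\mathbb P_n(\|X\|>A),$$
and (10) follows from (9).

Take $A=\eta n^{1/(2p)}$, with $\eta>0$ fixed. The moment assumption gives $\mathbb E(\|X\|\mathbf 1_{\|X\|>A})=o(A^{1-p})=o(n^{-\gamma_p})$. Thus
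$$\Lambda n^{\gamma_p}\|\Delta\|\le\eta\sqrt n|\zeta|+o_{\mathbb P}(1).$$
As $\eta$ is arbitrary, $\Delta=o_{\mathbb P}(n^{-\gamma_p})$. Since $g$ is Lipschitz on $\mathbb T$, S1 proves sufficiency.

Now suppose that $\liminf n^{\gamma_p}\rho_n=0$. Replacing $\rho_n$ by $\max(\rho_n,n^{-1/2})$ preserves this property and enlarges the class of penalties covered by S2. Choose increasing $n_j$ with $j^3n_j^{\gamma_p}\rho_{n_j}\le2^{-j}$, and set
$$u_j=j\rho_{n_j},\qquad s_j=j^2n_j^{-1/(2p)},\qquad t_j=u_j/s_j,\qquad\pi_j=jn_j^{-1/2}.$$
Let $n_j$ grow so fast that $s_j$ decreases strictly to zero, $u_{j+1}\le u_j/2$, and $\pi_j\le2^{-j-1}$. Since $1/(2p)\le\gamma_p$, we have $t_j\le2^{-j}$. Moreover,
$$\pi_js_j^{-p}=j^{1-2p},\qquad\sqrt{n_j}\,\pi_j=j,\qquad\sqrt{n_j}\,s_ju_j\le2^{-j}.$$
Lemma 3 therefore applies along $(n_j)$, and $C_{m,n_j}\ge\alpha j\rho_{n_j}/2$ with probability tending to one. Lemma 1(b) gives $C_{1,n}=O_{\mathbb P}(n^{-1/2})$. The conclusion follows from S2.

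#### A.1.4 Lasso regression

Again assume that $\rho_n\ge n^{-1/2}$. In Section 3.3, take $u_j=4^{-j}$. For large $n$, let $j(n)$ be the largest $j$ with $u_j\ge\sqrt{\rho_n}$. Then $j(n)$, $u_{j(n)}/\rho_n$, and $\sqrt n\,u_{j(n)}$ all tend to infinity.

Each $j$ equals $j(n)$ for only finitely many $n$. We can therefore choose $H$ with $H(2u_{j(n)})\le1/n$ for all large $n$. By Lemma 4, $C_{1,n}\le2-u_{j(n)}/2$ with probability tending to one. By Lemma 1(b), $C_{2,n}=2+O_{\mathbb P}(n^{-1/2})$. Apply S2. ∎

### A.2 Proof of Theorem 2

Sufficiency follows from Lemma 1(c) and S1.

For necessity, use Section 3.3 with $H(u)=(u/2)^{1/\nu}$. For $\lambda\ge0$, we then have $c(\lambda)=2-2\min\{1,(\lambda-\lambda_1)_+^\nu\}$, so D1 and D2 hold. The conditions of Lemma 4 become
$$\sqrt n\,u_j\to\infty,\qquad j^2(n^\gamma u_j)^{1/(2\gamma)}\to0.\tag{11}$$
Suppose that $\liminf n^\gamma\rho_n=0$, and assume as before that $\rho_n\ge n^{-1/2}$. Choose increasing $n_j$ so that $u_j=j\rho_{n_j}$ satisfies $u_1\le1/2$, $u_{j+1}\le u_j/4$, and $n_j^\gamma u_j\le j^{-2}$. Since $1/\gamma>2$, (11) holds along $(n_j)$. Lemma 4, Lemma 1(b) at $\lambda_2$, and S2 give $\mathbb P(\hat K_{n_j}=k^*)\to0$.

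For the last assertion, fix $u_j=4^{-j}$. Given $\gamma'>\gamma$, choose $\gamma<\gamma''<\min(\gamma',1/2)$, and choose $j(n)$ with $u_{j(n)}\asymp n^{-\gamma''}$. Then $j(n)=O(\log n)$, and (11) holds along the full sequence. Apply S2 with $\rho_n=n^{-\gamma'}$. ∎

### A.3 Proof of Theorem 3

(a) Define $\Gamma_k$ as in (3), with $V$ in place of $V_n$. Then
$$\Gamma_k=\min_{\mathbb T}(\mathcal E_{\lambda_k}+\mathcal E_{\lambda_m}).$$
Under D1, this vanishes exactly when $\vartheta_k=\vartheta_m$, that is, when $k\ge k^*$.

Every difference $V_n(\lambda)-V(\lambda)$ lies between the minimum and maximum of $R_n-r$. Hence $|\Gamma_{k,n}-\Gamma_k|\le2S_n$. It follows that $\tilde K_n=k^*$ whenever
$$4S_n<\rho_n\quad\text{and}\quad\Gamma_k>m\rho_n\ \text{ for all }k<k^*.\tag{12}$$
By E1, (12) holds with probability tending to one.

(b) Fix $k<k^*$. Apply (7) at both $\lambda_k$ and $\lambda_m$ to a minimizer of $\mathcal E_{\lambda_k}+\mathcal E_{\lambda_m}$. With D2, this gives
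$$c(\lambda_m)-c(\lambda_k)\le2(Lh^\nu+\Gamma_k/h).$$
Take $h=\Gamma_k^{1/(1+\nu)}$. The population version of (2) yields $\mu\le2\lambda_1(L+1)\Gamma_k^{2\gamma}$, so the second condition in (12) holds. Markov's inequality and E1 bound the probability that the first fails.

(c) Take $\beta\in[-3,3]^2$, without an intercept, and use $(u,v)$ from Section 3.3. Put $s=n^{-\gamma}$, $\theta=\pm n^{-1/2}/4$, and $h=|\theta|/s=s^{1/\nu}/4$. Let the residual be three times one of
$$\lambda_1u,\qquad u-sv,\qquad\epsilon+v,$$
chosen with equal probabilities, where $\epsilon\in\{-1,1\}$ has mean $\theta$. The data are bounded uniformly in $n$, and
$$r=\lambda_1|u|+|u-sv|+\mathbb E|\epsilon+v|.$$
The last term has slope $\theta$ on $(-1,1)$, and slopes $-1$ and $1$ on either side.

For large $n$, we have $|\theta|<s<1$. For fixed $u$, the unique minimizing $v$ is then the point of $[-1,1]$ closest to $u/s$. After this minimization, the last two terms of $r$ have total slope $-1$, $\theta/s$, and $1$ on $u<-s$, $|u|<s$, and $u>s$, respectively. Thus, for large $n$, the unique minimizer of $r+\lambda(2-u)$ is
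$$(u,v)=\begin{cases}(0,0),&0\le\lambda<\lambda_1+\theta/s,\\(s,1),&\lambda_1+\theta/s<\lambda<\lambda_1+1.\end{cases}$$
Since $\|\beta\|_1\ge2-u$, with equality at both points, these are the Lasso solutions.

So $c$ drops from $2$ to $2-s$ at $\lambda_1+\theta/s$. This jump has size $(4h)^\nu$ and, for large $n$, lies at distance at least $h$ from every grid point. Any other change in $c\in[0,6]$ occurs at distance at least $\min(1,\lambda_m)$ from the grid. Hence D1 and D2 hold, with $L$ independent of $n$.

If $\theta>0$, then $k^*=1$. If $\theta<0$, then $k^*=2$ and $\mu\ge\lambda_2s$. The Kullback–Leibler divergence between the two laws of the sample is
$$\frac n3|\theta|\log\frac{1+|\theta|}{1-|\theta|}\le n\theta^2=\frac1{16}.$$
By Pinsker's inequality, their total variation distance is below $1/5$. The two error probabilities therefore sum to at least $4/5$, by Le Cam's two-point argument. ∎

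### A.4 Proof of Proposition 1

For each of the four losses, the second derivative $\phi''$ in the predictor is positive and continuous. Let $w(x,y)>0$ be the smaller of 1 and $\min_{\mathbb T}\phi''(y,\beta_0+\beta^\top x)$. Then
$$r(\vartheta)-\tfrac12\mathbb E\{w(X,Y)(\beta_0+\beta^\top X)^2\}$$
is convex on $\mathbb T$. The subtracted quadratic form is positive definite, by the assumption on $X$. Thus $r+\lambda_kg$ is strongly convex, and E3 and S1 give consistency.

For the example, take $\ell=(y-\beta_0-\beta x)^2$ and $\mathbb T=[-3,3]^2$. Let $X$ be a uniform sign and $Y=\lambda_mX/2+\epsilon$, with $\epsilon\sim N(0,1)$ independent of $X$. All population slopes on the grid are zero, so $k^*=1$. With probability tending to one, the fitted slope is the sample covariance, soft-thresholded at $\lambda_k/2$, divided by the sample variance of $X$. Thus $\mathbb P(C_{1,n}=0)\to1$, while $\sqrt nC_{m,n}$ converges in law to the positive part of a standard normal variable. The claim follows from (2). ∎

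### A.5 Proof of Proposition 2

Let $\mathcal N$ consist of the discontinuities of $c$ and the endpoints of its level sets of positive length. It is countable because $c$ is monotone. If the grid avoids $\mathcal N$, Lemma 1(a) applies at every grid point. If also $k^*<m$, then $c$ is constant on a neighborhood of $[\lambda_m,\lambda_{k^*}]$. Lemma 1(b) and S1 complete the proof. ∎

### A.6 Proof of Proposition 3

The argument is topological, in the tradition of Le Cam and Schwartz (1960) and Dembo and Peres (1994). Let $Q$ be a probability measure on $\{2-1/i:i\ge1\}$. Let $Z=2$ with probability $3/4$, and let $Z\sim Q$ otherwise.

The radius $c(\lambda_k)$ is the lower quantile of $Z$ at level $1/2-\lambda_k/(4\lambda_1)$. It equals 2 for $k\ge2$, and it equals the supremum of the support of $Q$ for $k=1$. Hence $k^*=1$ exactly when $Q$ has infinite support.

The measures $Q$ form a complete metric space under total variation. For any estimator and fixed $n$, the probability of selecting index 1 is continuous in $Q$. Consistency would make the indicator of infinite support a pointwise limit of continuous functions. By Baire's theorem, it would have a point of continuity. This is impossible, because the measures with finite support and those with infinite support are both dense. ∎

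### A.7 Proof of Lemma 1

For any population solution $\vartheta_k$ at $\lambda_k$,
$$\mathcal E_{\lambda_k}(\hat\vartheta_k)\le(R_n-r)(\vartheta_k)-(R_n-r)(\hat\vartheta_k)\le S_n=O_{\mathbb P}(n^{-1/2}).$$
Inequality (7), with $h$ small and fixed, proves (b) and the case of continuous $c$ in (a). Under D1, compactness and continuity give $\hat\vartheta_k\to\vartheta_k$, which completes (a).

Under D1, E2 improves the displayed bound to $o_{\mathbb P}(n^{-1/2})$. With $h=\eta n^{-1/(2+2\nu)}$, (7) and D2 give
$$n^\gamma|C_{k,n}-c(\lambda_k)|\le L\eta^\nu+o_{\mathbb P}(1).$$
Let $\eta\downarrow0$ to obtain (c). ∎

### A.8 Proof of Lemma 2

With probability tending to one, $\kappa_n\ge|\xi_n|$ and $\omega_n\ge|\zeta_n|$. If $u\le u_j/2$, then (4) gives $e_j+u/s_j\le v_j-t_j/2$. By (b), at all such points,
$$F_n(u,v)\ge-|\xi_n|u_j-|\zeta_n|(v_j-t_j/2).$$
By (a), at one of the two points $(U_j,\pm v_j)$,
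$$F_n\le2|\xi_n|u_j-|\zeta_n|v_j+o_{\mathbb P}(t_j/\sqrt n).$$
The first bound exceeds the second by
$$\frac{t_j}{\sqrt n}\Big\{\tfrac12\sqrt n|\zeta_n|-3s_j\sqrt n|\xi_n|-o_{\mathbb P}(1)\Big\}.$$
Since $s_j\to0$ and the limit of $\sqrt n\zeta_n$ has no atom at zero, this is positive with probability tending to one. ∎

### A.9 Proof of Lemma 3

The assumption on $(\pi_j)$ gives $\mathbb E|X|^p<\infty$, and $|Y|\le1$. Put $u=\beta$ and $v=-\beta_0$. The loss is $|N|$, where
$$N=1-Bu+\sigma v\quad\text{or}\quad N=e_i+u/s_i+\sigma v,$$
with probabilities $\pi_0$ and $\pi_i$. Since $|N|=N+2N_-$, the choice of $B$ gives
$$r(u,v)-r(0,0)=-\alpha\lambda_mu+2\,\mathbb EN_-.$$
For $\lambda\ge\lambda_m$, we have $\lambda g-\alpha\lambda_mu>0$ whenever $u\ne0$. If $u=0$ and $v\ne0$, then $\mathbb EN_->0$, because $e_i\to0$. The origin is therefore the unique solution for all $\lambda\ge\lambda_m$.

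Up to a constant, $R_n+\lambda_mg$ has the form (5), with
$$\kappa_n=2\alpha\lambda_m,\qquad W_n=(1-\alpha)\lambda_mu^2+2\,\mathbb P_nN_-.$$
Here $\xi_n$ is an average of centered i.i.d. variables with finite variance, and $\zeta_n$ is the average of the signs.

For large $j$, (4) shows that $N\ge0$ almost surely at $(U_j,\pm v_j)$. There,
$$W_n\le4\lambda_mu_j^2=4\lambda_mt_js_ju_j=o(t_j/\sqrt n),$$
which is condition (a) of Lemma 2.

Condition (b) holds with $\omega_n$ equal to twice the smaller empirical frequency of the two atoms of index $j$. Since $n\pi_j\to\infty$, Chebyshev's inequality gives $\omega_n/\pi_j\to1$ in probability.

By Lemma 1(a), the fitted solution lies in $[-1,1]^2$ with probability tending to one. Lemma 2 and the bound $g\ge\alpha|u|$ give the claim. ∎

### A.10 Proof of Lemma 4

The atom at $(0,0)$ forces $\beta_0=0$ in the population. It does so in the sample whenever its frequency exceeds $1/2$, which has probability tending to one. We therefore set $\beta_0=0$.

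Let $\Phi(x)=\int_0^xH$ and $\tilde\Phi(x)=\int_0^x\tilde H$. Taking expectations of the absolute values in (6) gives
$$r(u,v)-r(0,0)=\lambda_1|u|+\Phi(|u|)+\tilde\Phi(|v|)+2\,\mathbb E\{u+s_J(e_J+\sigma v)\}_-+2(3-u)_-.$$
The last three terms are non-negative. Their sum vanishes if $v=0$ and $0\le u\le2$, and it is positive if $v\ne0$. Also, $\|\beta\|_1=\max(|2-u|,|v|)$. Hence the population solution has $v=0$, and $u$ minimizes
$$\lambda_1|u|+\Phi(|u|)+\lambda|2-u|.$$
The unique minimizer is $H^{-1}(\min\{1,(\lambda-\lambda_1)_+\})\in[0,2]$, which proves the formula for the path.

On $[-1,1]^2$, we have $\|\beta\|_1=2-u$. Apply $|N|=N+2N_-$ to each residual. Up to a constant, $R_n+\lambda_1\|\beta\|_1$ then has the form (5). Both $\xi_n$ and $\zeta_n$ are averages of bounded centered i.i.d. variables, and those in $\zeta_n$ are non-degenerate. The negative parts from the first function in (6) contribute $\kappa_nu_-$, with $\kappa_n\to2\lambda_1$. The remaining negative parts form $W_n\ge0$.

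By (4), the last two functions in (6) are non-negative at $(U_j,\pm v_j)$. Therefore
$$\mathbb EW_n(U_j,\pm v_j)=\Phi(U_j)+\tilde\Phi(1/j)\le3u_jH(2u_j)=o(t_j/\sqrt n),$$
and Markov's inequality gives condition (a) of Lemma 2.

For (b), keep only the observations of the fourth type with $J=j$. Each of the two signs occurs with overall probability $t_j/30$. Condition (b) holds with $\omega_n$ equal to $30s_j$ times the smaller of their empirical frequencies. As $nt_j\ge nu_j\to\infty$, we have $\omega_n/u_j\to1$ in probability.

Lemmas 1(a) and 2 now give $C_{1,n}\le2-u_j/2$ with probability tending to one. ∎

## References

Akaike, H. (1974). A new look at the statistical model identification. *IEEE Transactions on Automatic Control*, 19, 716–723.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

Dæhlen, I., Hjort, N. L., and Hobæk Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.

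Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 106–117.

Fan, Y. and Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *Journal of the Royal Statistical Society B*, 75, 531–552.

Friedlander, M. P. and Tseng, P. (2007). Exact regularization of convex programs. *SIAM Journal on Optimization*, 18, 1326–1350.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26, 755–770.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 31, 140–150.

Lee, E. R., Noh, H., and Park, B. U. (2014). Model selection via Bayesian information criterion for quantile regression models. *Journal of the American Statistical Association*, 109, 216–229.

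Nguyen, H. D. (2024). PanIC: consistent information criteria for general model selection problems. *Australian & New Zealand Journal of Statistics*, 66. arXiv:2303.03649.

Nguyen, H. D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

Nguyen, H. D. and Nguyen, T. (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.

Rockafellar, R. T. and Wets, R. J.-B. (1982). On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 7, 173–182.

Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics*, 6, 461–464.

Sin, C.-Y. and White, H. (1996). Information criteria for selecting possibly misspecified parametric models. *Journal of Econometrics*, 71, 207–225.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

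van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Westerhout, J., Nguyen, T., Guo, X., and Nguyen, H. D. (2024). On the asymptotic distribution of the minimum empirical risk. *Proceedings of the 41st International Conference on Machine Learning*.

Zhang, Q. and Nguyen, H. D. (2024). Consistent information criteria for regularized regression and loss-based learning problems. arXiv:2404.17181.
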